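\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Sl}{\mathsf S}
\newcommand{\Rm}{\mathsf R}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{Peaks and Oscillations of the Transmission Eigenvalue Density\\
for an Arbitrary Dyson Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the peaks of the average density of transmission eigenvalues
in a chaotic cavity for every Dyson index $\beta>0$, in the limit
$N=\min(N_1,N_2)\to\infty$ with $|N_1-N_2|$ fixed. Outside two edge
layers of width $O(N^{-2})$, the density has no local maximum for
$\beta<1$ and at most one for $\beta=1$. The number of maxima is
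asymptotic to $\Gamma(1+2/\beta)(4N)^{2-2/\beta}/(2\pi)$ for
$1<\beta<2$, and to $N$ for $\beta\ge2$. The count follows from a
pointwise expansion of the density, in which we find the limiting
amplitude and the phase of every oscillating harmonic. We obtain the
same expansion for all real moments of order $\mu\ge0$ of the modulus of
the characteristic polynomial. The results hold for any Jacobi
$\beta$-ensemble with fixed exponents.
\end{abstract}

\section{Introduction}
Transport through a chaotic cavity with ideal leads of $N_1$ and $N_2$
channels is governed by $N=\min(N_1,N_2)$ transmission eigenvalues
\cite{beenakker}. They form a Jacobi ensemble, with joint density
\begin{equation}\label{jpd}
\frac1{\mathcal N_N}\prod_{i<j}|\lambda_i-\lambda_j|^\beta
\prod_{i=1}^N\lambda_i^a(1-\lambda_i)^b,\qquad 0\le\lambda_i\le1,
\end{equation}
where $a=\frac\beta2(|N_1-N_2|+1)-1$ and $b=0$. We allow any fixed
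$\beta>0$ and $a,b>-1$, and write
\[
\theta=\beta/2,\qquad A=(a+1)/\theta,\qquad B=(b+1)/\theta .
\]
The normalization is Selberg's integral \cite{book}:
\begin{equation}\label{selberg}
\mathcal N_N=\prod_{j=0}^{N-1}
\frac{\Gamma(a+1+j\theta)\Gamma(b+1+j\theta)\Gamma(1+(j+1)\theta)}
{\Gamma(a+b+2+(N+j-1)\theta)\Gamma(1+\theta)} .
\end{equation}

Vivo and Vivo \cite{vivo} studied the average density
$\rho(x)=\av{\sum_i\delta(x-\lambda_i)}$ at finite $N$. For even
$\beta$, they used an integral of Kaneko \cite{kaneko} to write it as a
hypergeometric function of a matrix argument. After smoothing, $\rho$ is
close to $N/(\pi\sqrt{x(1-x)})$ for every $\beta$. The exact density
also carries ripples, because level repulsion pushes the eigenvalues
towards the sites of a lattice. We ask how large these ripples are, and
when they are strong enough for the individual transmission channels to
appear as separate peaks.

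Earlier work on this question falls into three groups:
\begin{enumerate}
\item Haldane's harmonic fluid theory \cite{haldane} leads one to expect
a $k$-th harmonic of relative size $N^{-2k^2/\beta}$. Related formulas
of Fisher--Hartwig type for general $\beta$ were conjectured by
Forrester and Frankel \cite{ff}.
\item Oscillating corrections have been computed for the Hermite and
Laguerre weights when $\beta=1,2,4$ \cite{ffg}, and by Desrosiers and
Forrester when $\beta$ is even \cite{df}. The latter is the result
closest to ours. It rests on a $\beta$-dimensional integral, so it does
not extend to other $\beta$. The moment asymptotics of \cite{shen} need
an integer power for the same reason. The differential equations of
\cite{rahman} need $\beta$ or $4/\beta$ to be even.
\item For general $\beta$, the $1/N$ expansion of \cite{bg} applies to
smooth linear statistics, which do not see the ripples. For the related
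pair correlation of the Sine$_\beta$ process, decay estimates are given
in \cite{qv,dm}.
\end{enumerate}

We have two aims:
\begin{itemize}
\item to count the peaks of $\rho$ for all $\beta>0$
(Section~\ref{sec:peaks});
\item to prove, for all $\beta>0$, the expansion of $\rho$ on which this
count rests, with explicit amplitudes
(Sections~\ref{sec:identity}--\ref{sec:amplitudes}).
\end{itemize}

\begin{theorem}\label{th:peaks}
Fix $\beta>0$, $a,b>-1$ and a sufficiently large constant $L$. Let $M_N$
be the number of local maxima of $\rho$ in $(L/N^2,\,1-L/N^2)$. As
$N\to\infty$,
\[
\begin{array}{ll}
M_N=0\ \text{ for large }N, & 0<\beta<1,\\[2pt]
M_N\le1\ \text{ for large }N, & \beta=1,\\[2pt]
M_N\sim\dfrac{\Gamma(1+2/\beta)}{2\pi}\,(4N)^{2-2/\beta},\qquad
 & 1<\beta<2,\\[8pt]
M_N\sim N, & \beta=2,\\[2pt]
M_N=N+O(1), & \beta>2 .
\end{array}
\]
\end{theorem}

Thus the orthogonal and unitary symmetry classes sit exactly at the two
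thresholds.

To state the expansion, put
\[
x=\sin^2(\varphi/2),\qquad s=\sin\varphi,\qquad 0<\varphi<\pi .
\]
We work in a region $Ns\ge T$, where $T$ is a large constant. The
symbols $\Sl_j$ (a slowly varying term) and $\Rm_m$ (a remainder) stand
for functions of $(N,\varphi)$ that satisfy there, for every $i\ge0$,
\[
|\partial_\varphi^i\Sl_j|\le C_i\,(Ns)^{-j}s^{-i},\qquad
|\partial_\varphi^i\Rm_m|\le C_i\,(Ns)^{-m}N^{i}.
\]
They may change from one occurrence to the next. We also define the
phase
\[
\Phi_\mu=\Big(N-\frac12+\frac{a+b+1+\mu}\beta\Big)\varphi
-\frac{\pi(2a+1+\mu)}{2\beta}+\frac\pi4 .
\]

\begin{theorem}\label{th:density}
Fix $\beta>0$, $a,b>-1$ and an integer $m\ge1$. There is $T$ such that,
for $Ns\ge T$,
\begin{equation}\label{density}
\rho(x)=\frac{2N}{\pi s}\Bigg\{\sum_{k\in\mathbb Z,\ k^2\le\theta m}
\big((-1)^kc_k+\Sl_1\big)\frac{e^{2\ii k\Phi_0}}{(4Ns)^{2k^2/\beta}}
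+\Rm_m\Bigg\}.
\end{equation}
The numbers $c_k$ do not depend on $x$, $c_0=1$, and
\begin{equation}\label{amplitude}
\lim_{N\to\infty}c_{\pm k}=\prod_{j=1}^k
\frac{\Gamma(1+2j/\beta)}{\Gamma(1+2(j-k)/\beta)},\qquad k\ge1 .
\end{equation}
\end{theorem}

To find the amplitudes we have to treat all moments of the
characteristic polynomial together. For $\mu\ge0$ and $k\in\mathbb Z$
put $p=\mu/2+k$, $q=\mu/2-k$, and
\begin{align}
W_k&=4^{-N\mu}\Big(2\sin\frac\varphi2\Big)^{\mu(\frac12-A)}
\Big(2\cos\frac\varphi2\Big)^{\mu(\frac12-B)}
(2s)^{\mu(1-\mu)/\beta}(4Ns)^{pq/\theta}e^{2\ii k\Phi_\mu},\label{W}\\
K(p,q)&=\lim_{n\to\infty}n^{-pq/\theta}\prod_{j=1}^n
\frac{\Gamma(1+\theta j)\Gamma(1+\theta j+p+q)}
{\Gamma(1+\theta j+p)\Gamma(1+\theta j+q)} .\label{K}
\end{align}
The product is familiar from the circular ensembles \cite{ks}. Its
$j$-th factor is $1+pq/(\theta j)+O(j^{-2})$ locally uniformly, so $K$
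is continuous in $(\theta,p,q)$. When $q$ is a non-negative integer, it
reduces to
\begin{equation}\label{Kint}
K(p,q)=\prod_{j=1}^q\frac{\Gamma(1+j/\theta)}{\Gamma(1+(p+j)/\theta)} .
\end{equation}

\begin{theorem}\label{th:moments}
Fix $\beta,a,b,m$ as above and a real $\mu\ge0$. There is $T$ such that,
for $Ns\ge T$,
\[
\Big\langle\prod_{i=1}^N|x-\lambda_i|^\mu\Big\rangle
=\sum_{k^2\le\theta m}
\Big(\frac{\Gamma(1+\mu)\,c_k}{\Gamma(1+p)\Gamma(1+q)}+\Sl_1\Big)W_k
+W_0\,\Rm_m .
\]
The numbers $c_k$ do not depend on $x$, and $c_k\to K(p,q)$ as
$N\to\infty$.
\end{theorem}

\section{An exact differential identity}\label{sec:identity}
Let $(w_1,\dots,w_N)$ be independent of the eigenvalues and have the
Dirichlet distribution with all parameters equal to $\theta$. Put
\[
P=\prod_i(x-\lambda_i),\qquad
Q=\sum_iw_i\prod_{j\ne i}(x-\lambda_j),\qquad \sigma(x)=x(1-x).
\]
The law of the pair $(P,Q)$ obeys a closed equation in $x$.

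\begin{lemma}\label{lem:identity}
For all $N\ge1$ and $f\in C^2(\mathbb R^2)$,
\begin{multline}\label{identity}
\sigma(x)\frac d{dx}\av{f(P,Q)}=\Big\langle
\theta^{-1}(xQ-P)\big((1-x)Q+P\big)f_{PQ}+N\sigma(x)Qf_P\\
-\big[(N+A+B-1)P+(A(1-x)-Bx)Q\big]f_Q\Big\rangle .
\end{multline}
\end{lemma}

\begin{proof}
Since $P$ and $Q$ are bounded, polynomial approximation reduces the
claim to $f=P^jQ^k$. Both sides are then polynomials in $x$, so we may
take $x>1$. Let $n=j+k$ and $m_l=\av{P^{n-l}Q^l}$. For $z$ near $x$, the
Dirichlet integral gives
\[
F:=\Big\langle\prod_i\frac{(x-\lambda_i)^{n+\theta}}{(z-\lambda_i)^\theta}\Big\rangle
=\Big\langle P^n\Big(1+(z-x)\frac QP\Big)^{-\theta N}\Big\rangle
=\sum_{l\ge0}\frac{(\theta N)_l}{l!}(x-z)^l\,m_l .
\]
Let $I$ be the integrand of $F$, including \eqref{jpd}, and let
\[
v(\lambda)=\frac{\sigma(\lambda)}{z-\lambda}
=\frac{\sigma(z)}{z-\lambda}+\lambda+z-1 .
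\]
The integral of $\sum_i\partial_{\lambda_i}(v(\lambda_i)I)$ vanishes.
After partial fractions, this gives an equation of a well-known type
\cite{kaneko,dl}:
\begin{multline*}
\sigma(z)F_{zz}
-\Big[a(1-z)-bz+\theta(2z-1)+\frac{(n+\theta)\sigma(z)}{z-x}\Big]F_z\\
-\frac{\theta\sigma(x)}{z-x}F_x
+\theta N\big(a+b+n+1+\theta(N-1)\big)F=0 .
\end{multline*}
Multiply by $z-x$ and take the coefficient of $(z-x)^k$. The result is
\begin{multline*}
\theta\sigma(x)m_k'=\sigma(x)j(\theta N+k)m_{k+1}
-k\big[(1-2x)j+a+1-(a+b+2)x\big]m_k\\
-k\big[\theta(N-1)+a+b+2+j\big]m_{k-1},
\end{multline*}
which is \eqref{identity} for $f=P^jQ^k$.
\end{proof}

Now set $Y=sQ/2$ and $Z=(P-\ii Y)/2=re^{\ii\psi}$, so that
$\partial_\psi=Y\partial_P-P\partial_Y$. For $f=f(\varphi,P,Y)$, the
lemma becomes
\begin{equation}\label{D}
\frac d{d\varphi}\av f=\av{\D f},\qquad
\D=\partial_\varphi+N\partial_\psi+\B ,
\end{equation}
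where, with
$h=(\frac12-A)\cot\frac\varphi2-(\frac12-B)\tan\frac\varphi2$,
\begin{align}
\B&=\theta^{-1}(Y^2-P^2-2PY\cot\varphi)\,\partial_P\partial_Y
-(A+B-1)P\partial_Y+hY\partial_Y\notag\\
&=\frac{\ii}{2\theta}\big[(1+\ii\cot\varphi)Z^2+(1-\ii\cot\varphi)\bar Z^2\big]
(\partial_Z^2-\partial_{\bar Z}^2)\notag\\
&\qquad+\tfrac12\big[\ii(A+B-1)(Z+\bar Z)+h(Z-\bar Z)\big]
(\partial_Z-\partial_{\bar Z}).\label{B}
\end{align}
The number of channels enters $\D$ only as the speed of a rotation.

By a \emph{test function} we mean an even function of $(P,Y)$,
homogeneous of degree $\mu\ge0$. It has a Fourier series
$f=\sum_k\hat f_ke_k$, where $e_k=r^\mu e^{2\ii k\psi}=Z^p\bar Z^q$. The
two cases of interest, of which the second is a distribution, are
\begin{equation}\label{two}
f=|P|^\mu,\quad \hat f_k=\frac{\Gamma(1+\mu)}{\Gamma(1+p)\Gamma(1+q)};
\qquad\quad
f=\delta(P)|Y|^{\mu+1},\quad \hat f_k=\frac{(-1)^k2^\mu}\pi .
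\end{equation}
The factor $\delta(P)$ places one eigenvalue at $x$, so that
\begin{equation}\label{palm}
\av{\delta(P)|Y|^{\mu+1}}_N
=\Big(\frac s2\Big)^{\mu+1}\av{w_1^{\mu+1}}\,
\frac{N\mathcal N_{N-1}}{\mathcal N_N}\,x^a(1-x)^b\,
\av{|P|^{\mu+\beta}}_{N-1}.
\end{equation}
The subscripts show the number of eigenvalues. In particular,
\begin{equation}\label{rhodelta}
\rho(x)=\frac{2N}s\av{\delta(P)|Y|}.
\end{equation}

Identity \eqref{D} remains true for test functions $f=\eta(P)g$, where
$g$ is smooth off the origin and $\eta$ is $1$ or an iterated primitive
of $|P|^\mu$ or of $\delta(P)$. To see this, multiply $f$ by a cutoff
function of $r/\epsilon$ that vanishes near $0$, and mollify $\eta$. The
operator $\D$ differentiates only once in $P$, so the mollification can
be removed in the integrated form of \eqref{D}. The only term needing
comment is a mollified $\delta(P)$. When $|P|\ll\epsilon\le r$, exactly
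one $\lambda_i$ is near $x$. Using $P$ as integration variable in its
place leads to the integral in \eqref{palm}, with the cutoff inserted.
Finally, $\D$ commutes with dilations. The terms created by the cutoff
are therefore bounded by multiples of $r^\mu$ and
$\delta(P)|Y|^{\mu+1}$, and are supported in $r=O(\epsilon)$. They
disappear as $\epsilon\to0$ by dominated convergence.

\section{Expansion in harmonics}\label{sec:expansion}
By \eqref{B}, $\B e_k$ is a combination of $e_{k-2},\dots,e_{k+2}$. Its
coefficients are quadratic in $k$ and linear in $1$, $\cot\frac\varphi2$
and $\tan\frac\varphi2$. The coefficient of $e_k$ is
\[
d_k=\ii k\Big(A+B-1+\frac{\mu-1}\theta\Big)
-\frac{k^2+\mu^2/4-\mu/2}{\theta}\cot\varphi+\frac{\mu h}2 ,
\]
and \eqref{W} satisfies
\[
W_k'=(2\ii kN+d_k)W_k,\qquad |W_k|=W_0\,(4Ns)^{-k^2/\theta}.
\]
So the averages $u_k=\av{e_k}$ solve an infinite banded system with a
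large diagonal. A system for the Fourier moments of a random phase is
also used by Qu and Valk\'o \cite{qv} for Sine$_\beta$. We diagonalize
ours to any order, using only the bound $|u_k|\le u_0$.

\begin{lemma}\label{lem:smooth}
Given $\mu\ge0$ and $m\ge1$, there are $T,D$ and numbers $c_k$
independent of $\varphi$, with $c_0>0$ and $|c_k|\le Cc_0$, such that
the following holds for $Ns\ge T$. We have $u_0\asymp c_0W_0$, and every
fixed test function of class $C^D$ off the origin satisfies
\begin{equation}\label{expansion}
\av f=\sum_{k^2\le\theta m}c_k(\hat f_k+\Sl_1)W_k
+O\big(c_0W_0(Ns)^{-m}\big).
\end{equation}
For $f=e_l$ the bounds are locally uniform in $(\theta,\mu,a,b)$. If
$\mu=0$, then $c_0=1$.
\end{lemma}

\begin{proof}
Fix $k$. Starting from $F_0=e_k$, solve
\[
(\partial_\psi-2\ii k)F_{j+1}=-(\partial_\varphi+\B-d_k)F_j .
\]
This is possible if the right side has no $e_k$ component. For $j=0$
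that holds by the definition of $d_k$. For $j\ge1$ the condition fixes
the derivative of the $e_k$ component of $F_j$, and we take this
component to vanish at $\pi/2$. By induction, $F_j$ involves only the
$e_l$ with $|l-k|\le2j$. Its coefficients are polynomials in $k$, with
$i$-th derivatives $O(s^{-j-i})$.

Put $e_k^*=\sum_{j=0}^{m+1}N^{-j}F_j$ and $U_k=\av{e_k^*}$. In this
proof, $C_k$ denotes a bound that grows at most polynomially in $k$. By
\eqref{D},
\begin{equation}\label{U}
|(U_k/W_k)'|\le C_k\,(Ns)^{-m-1}s^{-1}\,u_0/|W_k| .
\end{equation}
Define $c_k$ as the value of $U_k/W_k$ at $\pi/2$. For $\mu=0$ we have
$e_0^*=W_0=1$, so $c_0=1$.

The function $U_0$ is real and equals $u_0(1+O(1/(Ns)))$. For large $T$,
\eqref{U} thus bounds the derivative of $\log(U_0/W_0)$ by
$C(Ns)^{-m-1}s^{-1}$, whose integral over $Ns\ge T$ is bounded. Hence
$c_0>0$ and $u_0\asymp c_0W_0$.

If $k^2\le\theta m$, we integrate \eqref{U} from $\pi/2$ and obtain
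\[
U_k=c_kW_k+O\big(c_0W_0(Ns)^{-m-1}\big).
\]
Evaluating this at $Ns=T$ shows that $|c_k|\le Cc_0$.

If $k^2>\theta m$, we integrate from the nearer point where $Ns=T$.
Along the way $s'=\sin\varphi'\le s$, so
$(s'/s)^{k^2/\theta}\le(s'/s)^m$. Therefore
\[
\frac{|U_k|}{c_0W_0}\le C_k\Big(\frac T{Ns}\Big)^m
+C_k\int\Big(\frac{s'}s\Big)^m\frac{d\varphi'}{(Ns')^{m+1}s'}
\le C_k(Ns)^{-m}.
\]

Finally, $(U_k)=(I+E)(u_k)$, where $E$ is a band matrix whose entries
are $\Sl_1$, with bounds polynomial in $k$. Taking $m$ terms of the
Neumann series gives
\[
u_k=\sum_{|l-k|\le C}(\delta_{kl}+\Sl_1)U_l+O\big(C_k(Ns)^{-m}u_0\big).
\]
Multiply by $\hat f_k$ and sum over $k$. For large $D$ the errors are
summable.
\end{proof}

The functions \eqref{two} are singular at $P=0$, so
Lemma~\ref{lem:smooth} does not apply to them. We need the following a
priori bound, proved in Appendix~\ref{app:derivatives}.

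\begin{lemma}\label{lem:apriori}
Let $\mu\ge0$ and $H=\av{|P|^\mu}$. Let $\overline H$ be the mean of $H$
over the interval with centre $x$ and length $\min(x,1-x)$. For
$Ns\ge2$ and all $i\ge0$,
\[
|\partial_\varphi^iH|\le C_i\,N^i\,(Ns)\,\overline H .
\]
\end{lemma}

\begin{lemma}\label{lem:singular}
For every $m$, an expansion \eqref{expansion} holds for both functions
\eqref{two}, with remainder $c_0W_0\Rm_m$.
\end{lemma}

\begin{proof}
Let $\eta_0$ be $|P|^\mu$ or $\delta(P)$, and let $\eta_j$ be its
homogeneous $j$-fold primitive of parity $(-1)^j$. Then $P\eta_j$ is a
multiple of $\eta_{j+1}$. Let $\F_j$ consist of the finite sums of test
functions $\alpha\,\eta_{j'}(P)g(P,Y)$ with $j'\ge j$, $\alpha=\Sl_0$,
and $g$ homogeneous and smooth off the origin. We claim that
\begin{equation}\label{step}
\F_j\subset N^{-1}\D\F_{j+1}+\F_{j+1}.
\end{equation}
Given $\alpha\eta_jg$, let $\tilde g=gY/(4r^2)$ have degree $e$, and put
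\[
F=\tilde\alpha\,\eta_{j+1}\tilde g,\qquad
\tilde\alpha=\frac{\alpha}{1+e/(\theta N)} .
\]
All terms of $N^{-1}\D F$ lie in $\F_{j+1}$, except those in which
$\partial_P$ falls on $\eta_{j+1}$. These add up to
\[
\tilde\alpha\,\eta_j\Big[Y\tilde g
+\frac{Y^2-P^2-2PY\cot\varphi}{\theta N}\,\partial_Y\tilde g\Big].
\]
At $P=0$ the bracket equals $(1+e/(\theta N))g$. The rest of it is
divisible by $P$ and contributes to $\F_{j+1}$. This proves
\eqref{step}.

Iterate \eqref{step} $n=D+2$ times. By \eqref{D},
\[
f=\sum_{i\le n}(\D/N)^iF_i,\qquad
\av f=\sum_{i\le n}(\partial_\varphi/N)^i\av{F_i},\qquad F_i\in\F_n .
\]
Lemma~\ref{lem:smooth} applies to each term of $F_i$. Up to terms
$\Sl_1$, the operator $\D/N$ multiplies the $k$-th Fourier coefficient
by $2\ii k$. The operator $\partial_\varphi/N$ does the same to the
coefficient of $W_k$. Hence
$\av f=\sum c_k(\hat f_k+\Sl_1)W_k+R$, where
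\begin{equation}\label{weak}
R=\sum_{i\le n}(\partial_\varphi/N)^iR_i,\qquad
|R_i|\le Cc_0W_0(Ns)^{-m}.
\end{equation}

After enlarging $T$, we also have
\begin{equation}\label{strong}
|(\partial_\varphi/N)^iR|\le C_i\,c_0W_0\,Ns\qquad\text{for all }i .
\end{equation}
For $f=|P|^\mu$ this follows from Lemma~\ref{lem:apriori} and
$H\le2^\mu u_0$. For the other function, apply Lemma~\ref{lem:apriori}
to the right side of \eqref{palm}. The local mean of $\av f$ is
$O(c_0W_0)$, because one use of \eqref{step} gives
$\av f=N^{-1}\av F'+\av{\tilde F}$ with $F,\tilde F=O(r^\mu)$.

Now fix $j$ and put $\epsilon=1/(n+j)$. Convolve
$(\partial_\varphi/N)^jR$ with a smooth kernel of width
$N^{-1}(Ns)^{-\epsilon}$ and integral $1$, whose moments of orders
$1,\dots,m/\epsilon$ vanish. By \eqref{weak}, the convolution is
$O(c_0W_0(Ns)^{1-m})$. By \eqref{strong} and Taylor's formula, it
differs from $(\partial_\varphi/N)^jR$ by a term of the same order. So
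$R=c_0W_0\Rm_{m-1}$. To finish, replace $m$ by $m+1$ and move the
harmonics with $k^2>\theta m$ into the remainder.
\end{proof}

\section{A closed form expression for the amplitudes}\label{sec:amplitudes}
We now show that $c_k\to K(p,q)$. Together with
Lemma~\ref{lem:singular}, \eqref{two}, \eqref{rhodelta} and
\eqref{Kint}, this proves Theorems~\ref{th:density}
and~\ref{th:moments}. The idea of fixing a constant by two
incommensurate shifts is borrowed from Teschner's work on Liouville
theory \cite{teschner}. Here a shift of $\mu$ by $\beta$ is combined
with an evaluation at even $\mu$.

Since $m$ is arbitrary, we may assume $m\ge k^2/\theta+1$. Let $\chi$ be
a smooth function of integral $1$, supported in $(1,2)$ and symmetric
about $\pi/2$. Divide \eqref{expansion} by $W_k$ and average over
$\varphi=\tau t/N$. The other harmonics are removed by integration by
parts, and we get
\begin{equation}\label{read}
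\hat f_k\,c_k=\int\chi(\tau)\,\frac{\av f}{W_k}\Big|_{\varphi=\tau t/N}d\tau
+O(c_0/t),\qquad 3T\le t\le N .
\end{equation}
Taking $f=e_k$ and $t=N$ shows that the choice of $m$ affects $c_k$ only
by $O(c_0/N)$.

\paragraph{Existence of the limit.}
The following lemma is proved in Appendix~\ref{app:edge}.

\begin{lemma}\label{lem:edge}
For $\mu>\theta+1$ and $\tau>0$, the value of $u_k/W_k$ at
$\varphi=\tau/N$ converges as $N\to\infty$, locally uniformly in
$(\tau,\theta,\mu,a,b)$. The limit is continuous and does not depend
on~$b$.
\end{lemma}

Let $\mu>\theta+1$, and use \eqref{read} with $f=e_k$ and a large fixed
$t$. The case $k=0$ shows that $c_0$ is bounded, locally uniformly in
the parameters. Letting $N\to\infty$ and then $t\to\infty$, we see that
$c_k$ has a limit, which is continuous in the parameters and independent
of $b$.

The reflection $\lambda\mapsto1-\lambda$ exchanges $a$ with $b$,
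$\varphi$ with $\pi-\varphi$, and $u_k/W_k$ with $u_{-k}/W_{-k}$. By
\eqref{read} with $t=N$, the limit of $c_k$ for $(a,b)$ equals that of
$c_{-k}$ for $(b,a)$. So it is independent of $a$ as well. We call it
$\gamma_k(\theta,\mu)$.

\paragraph{The shift $\mu\to\mu+\beta$.}
From \eqref{selberg} and Stirling's formula,
\[
\frac{\mathcal N_N}{\mathcal N_{N-1}}\sim
\frac{\pi\,2^{5\theta-2a-2b-2}\,(\theta N)^\theta}{16^{\theta N}\,\Gamma(1+\theta)},
\qquad
\av{w_1^{\mu+1}}\sim\frac{\Gamma(1+\theta+\mu)}{\Gamma(\theta)(\theta N)^{\mu+1}} .
\]
Multiply the factor in front of the last average in \eqref{palm} by
$W_k^{(N-1,\,\mu+\beta)}/W_k^{(N,\,\mu)}$. The product does not depend
on $\varphi$, and it tends to
$(-1)^k2^\mu\pi^{-1}\theta^{-\mu-\theta}\Gamma(1+\theta+\mu)$.

Apply \eqref{read} to the two sides of \eqref{palm}, with $t=N$ and
$t=N-1$ respectively. If the limits $\gamma_k$ exist at $\mu+\beta$,
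then they exist at $\mu$ (first for $k=0$, then for all $k$), and
\begin{equation}\label{shift}
\gamma_k(\theta,\mu)=
\frac{\Gamma(1+\theta+\mu)\,\Gamma(1+2\theta+\mu)}
{\theta^{\mu+\theta}\,\Gamma(1+\theta+p)\,\Gamma(1+\theta+q)}\;
\gamma_k(\theta,\mu+\beta).
\end{equation}
Thus $\gamma_k$ exists for all $\theta>0$ and $\mu\ge0$, is continuous,
and is independent of $a$ and $b$. Telescoping the product \eqref{K}
shows that $K(p,q)$ and $K(p+\theta,q+\theta)$ obey the same relation.

\paragraph{Even $\mu$.}
Let $\mu=n$ be a positive even integer with $n\ge2|k|$. We are free to
choose $a=b=\theta-1$. Put $c=1+(n-1)/\theta$. Kaneko's integral
\cite{kaneko}, used as in \cite{vivo}, and the Pfaff transformation
\cite[Ch.~13]{book} give
\begin{align*}
\frac{\av{P^n}}{\av{\prod\lambda_i^n}}
&={}_2F_1^{(\theta)}(-N,N+c;c;x\mathbf 1_n)\\
&=(1-x)^{Nn}\,{}_2F_1^{(\theta)}\Big(-N,-N;c;\frac x{x-1}\mathbf 1_n\Big).
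\end{align*}
Let $\mathbb E$ be the average over $n$ angles with density proportional
to $\prod_{i<j}|e^{\ii\omega_i}-e^{\ii\omega_j}|^{2/\theta}$. The
binomial theorem and the orthogonality of Jack polynomials
\cite[Chs.~12--13]{book} give
\[
{}_2F_1^{(\theta)}(-N,-N;c;y^2\mathbf 1_n)
=\mathbb E\prod_{j=1}^n(1+ye^{\ii\omega_j})^N(1+ye^{-\ii\omega_j})^N .
\]
With $y=\ii\tan(\varphi/2)$, we obtain an analogue of Laplace's integral
for the Legendre polynomials:
\begin{equation}\label{laplace}
\av{P^n}=\Big\langle\prod_i\lambda_i^n\Big\rangle\;
\mathbb E\prod_{j=1}^n(\cos\varphi+\ii s\cos\omega_j)^N .
\end{equation}
Write $G_l=\prod_{j=1}^l\Gamma(1+j/\theta)$. By \eqref{selberg},
\[
\Big\langle\prod_i\lambda_i^n\Big\rangle\sim
4^{-Nn}(\pi N)^{n/2}(N/2)^{n(n-1)/\beta}/G_{n-1}.
\]

Insert \eqref{laplace} in \eqref{read} with $t=N$. The region where some
$\omega_j$ stays away from $0$ and $\pi$ contributes an exponentially
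small amount. Suppose that $p'$ angles are near $0$ and $q'=n-p'$ are
near $\pi$. If $p'-q'\ne2k$, the phase is not stationary in $\varphi$,
and integration by parts makes the contribution smaller than any power
of $N$.

There remain $\binom np$ regions with $(p',q')=(p,q)$. Near $\omega=0$,
\[
\cos\varphi+\ii s\cos\omega
=e^{\ii\varphi}\big(1-\kappa\omega^2/2+O(\omega^4)\big),\qquad
\kappa=se^{\ii(\pi/2-\varphi)},\qquad \mathrm{Re}\,\kappa>0,
\]
and the conjugate expansion holds near $\pi$. We rescale the angles by
$\sqrt N$ and use dominated convergence. The two groups of angles
interact through the factor $4^{pq/\theta}$. Each group gives Mehta's
integral \cite{book},
\[
\int_{\mathbb R^p}\prod_{i<j}|\omega_i-\omega_j|^{2/\theta}
e^{-N\kappa\sum\omega_j^2/2}\,d\omega
=\frac{(2\pi)^{p/2}\,G_p}{\Gamma(1+1/\theta)^p}\,(N\kappa)^{-p/2-p(p-1)/\beta}.
\]
The normalization of $\mathbb E$ is
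$(2\pi)^n\Gamma(1+n/\theta)/\Gamma(1+1/\theta)^n$. Collecting factors,
these regions contribute
\[
\binom np\frac{G_pG_q}{G_n}\,W_k\,(1+o(1))
\]
to \eqref{laplace}. Since $\hat f_k=\binom np$, comparison with
\eqref{Kint} gives $\gamma_k(\theta,n)=K(p,q)$.

\paragraph{All $\mu$ and $\beta$.}
By \eqref{shift}, $\gamma_k(\theta,\mu)=K(p,q)$ whenever
$\mu=n-l\beta\ge0$, with $n$ as above and $l$ a non-negative integer.
For irrational $\beta$ these values of $\mu$ are dense in $[0,\infty)$.
Both sides are continuous in $(\theta,\mu)$, so they agree everywhere.
This proves Theorems~\ref{th:density} and~\ref{th:moments}.\qed

\medskip
The formulas can be compared with known cases:
\begin{enumerate}
\item For $\beta=2$ and $a=b=-1/2$, the exact density is
$\frac2{\pi s}\big(N-\frac12+\frac{\sin(2N-1)\varphi}{2s}\big)$. Its
oscillating part is the leading term $k=\pm1$ of \eqref{density}.
\item For even $\beta$, the amplitude \eqref{amplitude} vanishes when
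$k>\beta/2$. It is the product of gamma functions found in \cite{df} for
the Hermite and Laguerre weights.
\item For $\beta=2$, the limiting coefficient of $W_0$ in
Theorem~\ref{th:moments} is the Fisher--Hartwig constant
$G(1+\mu/2)^2/G(1+\mu)$, where $G$ is the Barnes function.
\end{enumerate}

\section{The number of peaks}\label{sec:peaks}
We now prove Theorem~\ref{th:peaks}. The maxima of $\rho$ are the points
where
\[
F(\varphi)=\frac{\pi s^2}{2N}\,\frac{d\rho}{d\varphi}
\]
changes sign from positive to negative. Differentiating \eqref{density}
with $m\ge1+2/\beta$ gives
\begin{equation}\label{F}
F=-\cos\varphi+\Sl_1+\Lambda\,(\sin2\Phi_0+E),\qquad
\Lambda=\Gamma(1+2/\beta)(4Ns)^{1-2/\beta}.
\end{equation}
Here $N^{-i}|\partial_\varphi^iE|\le o(1)+C(Ns)^{-\min(1,6/\beta)}$ for
$i\le3$. By choosing $L$ large, we make $Ns$ as large as we wish on the
whole interval. Below, smallness in $C^i$ refers to derivatives in the
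variable $N\varphi$. A period of $\sin2\Phi_0$ has length
$\pi/N+O(N^{-2})$.

\begin{enumerate}
\item \emph{$\beta>2$.} The factor $\Lambda$ is large, so $F/\Lambda$ is
close to $\sin2\Phi_0$ in $C^1$. There is exactly one maximum per
period, and there are $N+O(1)$ periods.

\item \emph{$\beta=2$.} Now $\Lambda=1$. On compact subsets of
$(0,\pi)$ we have $F=\sin2\Phi_0-\cos\varphi+o(1)$, which gives a
maximum in every period. Hence $\liminf M_N/N\ge1$. On the other hand,
$\rho$ is $x^a(1-x)^b$ times a polynomial of degree $2N-2$. So $\rho'$
has at most $2N-1$ zeros in $(0,1)$, and $M_N\le N$.

\item \emph{$1<\beta<2$.} The factor $\Lambda$ is small, so $F$ has no
zero with $|\cos\varphi|\ge1/2$. Let $\Lambda_0$ be the value of
$\Lambda$ at $\pi/2$. By \eqref{F}, every zero satisfies
\begin{equation}\label{window}
|\varphi-\pi/2|\le(1+o(1))\Lambda_0+O(1/N).
\end{equation}
We have $\Lambda_0\to0$ and $N\Lambda_0\to\infty$. In this window,
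\[
F/\Lambda_0=(\varphi-\pi/2)/\Lambda_0+\sin2\Phi_0+o(1)\quad\text{in }C^2,
\]
and the first term is asymptotically constant over a period. For fixed
$\epsilon>0$, each period in $|\varphi-\pi/2|\le(1-\epsilon)\Lambda_0$
gives exactly one maximum. Each remaining period of the window gives a
bounded number, since the first two derivatives of the sine do not
vanish together. Letting $\epsilon\to0$, we find
$M_N\sim2N\Lambda_0/\pi$, as claimed.

\item \emph{$\beta\le1$.} The bound \eqref{window} still holds, and it
now confines the zeros to a bounded range of $y=N(\varphi-\pi/2)$.
There, along a subsequence,
\[
NF\to y+y_0+\ell\sin(2y+y_1)\quad\text{in }C^3,\qquad
\ell=\lim N\Lambda_0,
\]
for some constants $y_0,y_1$. If $\beta<1$, then $\ell=0$, so $F$
increases in the window and there is no maximum. If $\beta=1$, then
$\ell=1/2$. The limit is then strictly increasing, with one zero of
multiplicity $1$ or $3$. Thus $F$ has at most three zeros and passes
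from negative to positive values, which allows at most one maximum.\qed
\end{enumerate}

\section{Conclusions}
For Jacobi ensembles with fixed exponents, we have obtained all
oscillating harmonics of the density at every $\beta>0$, together with
their limiting amplitudes. Outside the edge layers, the number of peaks
is unbounded exactly when $\beta>1$. It is asymptotically equal to the
number of channels exactly when $\beta\ge2$.

We have not counted the maxima inside the edge layers, nor given a rate
for the convergence of the amplitudes. The identity \eqref{identity} is
exact for all $N_1$ and $N_2$. It may therefore also serve for leads
with $N_2/N_1$ tending to a limit other than $1$, a regime that is not
treated here.

\appendix
\section{A bound on derivatives}\label{app:derivatives}
We prove Lemma~\ref{lem:apriori}. The method is that of moment bounds
from loop equations, as in \cite{bmp}. By symmetry it suffices to work
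at a point $y\le1/2$. Put $M=N\sqrt y\ge1$, which is comparable to $Ns$.
Let $I=[y/2,3y/2]$, and let $d\nu$ be $|P|^\mu dx$ times the law
\eqref{jpd}, for $x\in I$. Define
\[
t(\lambda)=\frac y{\lambda+y},\qquad
v(\lambda)=\sigma(\lambda)t(\lambda),\qquad
V=v(x)\partial_x+\sum_iv(\lambda_i)\partial_{\lambda_i}.
\]
Direct calculation gives
\begin{gather*}
\frac{v(\lambda)-v(\lambda')}{\lambda-\lambda'}=(1+y)t(\lambda)t(\lambda')-y,
\qquad \frac v\lambda=(1+y)t-y,\\
\frac v{1-\lambda}=y(1-t),\qquad Vt=-t(1-t)\big((1+y)t-y\big).
\end{gather*}
Hence $\int VF\,d\nu=-\int F\,\Xi\,d\nu$ for smooth $F$ vanishing near
the ends of $I$, where
\[
\Xi=\theta(1+y)X^2+\sum_it(\lambda_i)\,\pi_1\big(t(\lambda_i),t(x)\big)
+\pi_2(t(x))+\xi,\qquad X=\sum_it(\lambda_i).
\]
Here $\pi_1,\pi_2$ are polynomials with bounded coefficients, and
$\xi=O(M^2)$ is a constant. Since $0<t\le1$, it follows that
\begin{equation}\label{VXi}
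|V^j\Xi|\le C_j(1+X^2)\le C_j'(|\Xi|+M^2),\qquad j\ge1 .
\end{equation}

Let $\zeta(x)$ be a cutoff supported inside $I$, equal to $1$ on
$I_0=[3y/4,5y/4]$, with $|V\zeta|\le C$. The choice
$F=\zeta^{2n}\Xi^{2n-1}$ gives
\[
\int(\zeta\Xi)^{2n}d\nu\le C\int|\zeta\Xi|^{2n-1}d\nu
+CM^2\int|\zeta\Xi|^{2n-2}d\nu .
\]
By H\"older's inequality, $\int|\zeta\Xi|^nd\nu\le C_nM^n\int_IH\,dx$
for all $n$.

For smooth $g(x)$ supported in $I_0$, repeated integration by parts
gives
\[
\int g\,(\partial_x\circ v)^nH\,dx=\int g\,\big[(V+\Xi)^n1\big]\,d\nu .
\]
By \eqref{VXi}, $|(V+\Xi)^n1|\le C_n(|\Xi|+M)^n$. On $I$ we have
$v\asymp y$ and $|v^{(i)}|\le C_iy^{1-i}$. Therefore
\[
y^n\int_{I_0}|\partial_x^nH|\,dx\le C_nM^n\int_IH\,dx .
\]
This bound for $n$ and $n+1$ yields
$y^n|\partial_x^nH(y)|\le C_nM^{n+1}\overline H$. In the variable
$\varphi$, that is the lemma.\qed

\section{The limit at the hard edge}\label{app:edge}
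We prove Lemma~\ref{lem:edge}, following the approach to the hard edge
in \cite{rr,hmf}. It suffices to show convergence along any convergent
sequence of parameters, to a limit that depends only on the limiting
$(\tau,\theta,\mu,a)$. With $a'=a+\mu>\theta$,
\[
u_k=\Big\langle\prod_i\lambda_i^\mu\Big\rangle\,
\Big\langle e_k\Big(\frac P{P(0)},\frac Y{P(0)}\Big)\Big\rangle' ,
\]
where the prime means that $a$ is replaced by $a'$ in \eqref{jpd}. By
\eqref{selberg} and Stirling's formula,
\[
\Big\langle\prod_i\lambda_i^\mu\Big\rangle\sim
C(\theta,\mu,a)\big[4^{-N}2^{-B}N^{A-1/2+(\mu-1)/\beta}\big]^\mu
\]
locally uniformly. This has the same dependence on $N$ and $b$ as
$W_k(\tau/N)$. It remains to treat the primed average, for
$x\sim\tau^2/(4N^2)$.

\paragraph{Convergence in law.}
We use the model of Killip and Nenciu \cite{kn}, rescaled to $[0,1]$.
Take $y_0=0$ and independent variables $y_1,\dots,y_{2N-1}$ with
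\begin{align*}
y_{2i-1}&\sim\mathrm{Beta}\big(\theta(N-i)+a'+1,\ \theta(N-i)+b+1\big),\\
y_{2i}&\sim\mathrm{Beta}\big(\theta(N-i),\ \theta(N-i-1)+a'+b+2\big).
\end{align*}
Put $z_j=(1-y_{j-1})y_j$. Let $J=\mathsf B\mathsf B^T$, where
$\mathsf B$ is lower bidiagonal with diagonal $\sqrt{z_{2i-1}}$ and
subdiagonal $\sqrt{z_{2i}}$. The spectral measure of $J$ at the first
basis vector has the law of $\sum w_i\delta_{\lambda_i}$. So
$P=\det(x-J)$, and $Q$ is the minor without the first row and column.

Define
\[
X_n=\frac{(1-y_{2n-1})\,y_{2n}}{y_{2n-1}(1-y_{2n})},\qquad
l_i=\frac{\prod_{n<i}X_n}{y_{2i-1}},\qquad
m_j=\frac1{(1-y_{2j-2})\prod_{n<j}X_n}.
\]
Inverting $\mathsf B$ gives
$(J^{-1})_{jj'}=(-1)^{j+j'}\sqrt{m_jm_{j'}}\sum_{i\ge\max(j,j')}l_i$.
Expansion in principal minors then gives
\begin{equation}\label{string}
\frac P{P(0)}=\sum_{n\ge0}(-x)^n
\sum_{j_1\le i_1<j_2\le i_2<\dots<j_n\le i_n}\ \prod_{e=1}^nm_{j_e}l_{i_e}.
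\end{equation}
The sum of the terms with $j_1=1$ is
$xQ/P(0)=\tan(\varphi/2)\,Y/P(0)$.

The variables $\log X_n$ are independent. Up to errors
$O((N-n)^{-2})$, their mean, variance and fourth moment are
\[
\frac{\theta-2a'-2}{\theta(N-n)},\qquad\frac4{\theta(N-n)},\qquad0 .
\]
By the invariance principle, $\sum_{n<Nu}\log X_n$ converges on
$0\le u\le1-\epsilon$ to a continuous Gaussian process that does not
depend on $b$. In the same range all $y_j$ with $j\ge1$ tend to $1/2$,
uniformly in probability. Restricted to indices at most
$(1-\epsilon)N$, each term of the series for $P/P(0)$ and $Y/P(0)$ is
thus a Riemann sum, and these sums converge jointly in law.

Since $a'>\theta$, the beta integrals give $\av{X_n}'\le1$, and hence
$\av{m_jl_i}'\le C$ for $j\le i$. Also $m_1=1$. So the quantity
\[
S=x\sum_{j\le i}m_jl_i+\sqrt x\sum_il_i
\]
has bounded mean, and its part $S_\epsilon$ with $i>(1-\epsilon)N$ has
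mean $O(\epsilon+1/N)$. In either series, the $n$-th term is at most
$S^n/(n-1)!$, and the terms with an index above $(1-\epsilon)N$ total at
most $S_\epsilon(1+S)e^S$. It follows that $(P,Y)/P(0)$ converges in
law, to a limit independent of $b$.

\paragraph{Uniform integrability.}
Let $\Pi=\prod_i(1+x/\lambda_i)$. Then
\[
\Big|\frac P{P(0)}\Big|\le\Pi,\qquad
\Big|\frac Y{P(0)}\Big|\le\sqrt x\,\Pi\sum_i\frac{w_i}{\lambda_i+x},\qquad
\sum_i\frac x{\lambda_i+x}\le\log\Pi .
\]
Every fixed $L^n$ norm of $w_i$ is $O(1/N)$. By Minkowski's inequality,
the $L^n$ norm of $Y/P(0)$ over $w$ is $O(\Pi\log\Pi)$. It therefore
suffices to bound $\av{\Pi^\nu}'$ for some $\nu>\mu$.

Choose $\nu>\mu$ with $\alpha=a'+1-\nu>0$. For a large constant $C$, the
map
\[
g(\lambda)=\lambda+Cx\big(1+\min(\lambda/x,1)^\alpha\big)
\]
satisfies
\[
g'\ge1,\qquad
\lambda^{a'}(1+x/\lambda)^\nu\le g(\lambda)^{a'}g'(\lambda),\qquad
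g(1)-g(\lambda)=(1-\lambda)(1+O(x)).
\]
The first inequality shows that $g$ increases the Vandermonde product.
Substitute $\tilde\lambda_i=g(\lambda_i)/g(1)$ in the integral for
$\av{\Pi^\nu}'$. Since $g(1)=1+2Cx$, we obtain
$\av{\Pi^\nu}'\le(1+O(x))^{O(N^2)}=O(1)$. The function $e_k$ is
continuous for $\mu>0$, so the primed average converges.\qed

\end{document}
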